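# Attaining the Bayes-Optimal Error Rate with Permuted Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a data matrix whose $c$ columns are independent, with unknown distributions on $V$ symbols, and whose rows have each been shuffled by an unknown permutation. The Bayes-optimal permutation error rate is the error of the best rule for restoring a row when the distributions are known. We prove that this rate can always be approached without supervision. For every fixed $\epsilon$, an algorithm polynomial in $c$ and $V$ comes within $\epsilon$ of it, with no separation, rank or genericity assumption. We also determine how the number of rows must grow as $\epsilon\to0$. If the Bayes-optimal rate is at most $E$, the order is $\epsilon^{-2k}$, where $k$ is the largest integer with $k!\le 1/(1-E)$. With no such bound it is $\exp((\frac12+o(1))L^2/\ln L)$, up to a factor $V^2c^{O(L)}$, where $L=\ln(1/\epsilon)$. Finally, the Bayes classification error rate for single entries can also be approached in polynomial time, but the cost is necessarily exponential in a power of $1/\epsilon$.

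# 1 Introduction

In many data sets each object supplies one measurement from each of $c$ sources, and the record of which source produced which measurement is lost. Examples include the parts of an object in an image and the bids in an anonymous auction. Kirshner, Parise and Smyth [9] modeled such data as a matrix with permuted rows. They introduced the Bayes-optimal permutation error rate $E_P^\star$, which bounds from below the error of every method for unscrambling a row, and they observed EM approaching it on two Gaussian columns. This leaves two questions: (a) can an unsupervised learner always reach the bound efficiently, and (b) how many rows does it need?

There is reason to expect a negative answer to the first question, since estimating $c$ arbitrary column distributions can require exponentially many rows in $c$. After fixing the model in Section 2, we show in Section 3 that $E_P^\star$ itself limits how degenerate the columns can be. If an oracle restores a row with probability $s$, then the columns split into $O(1+\ln(1/s))$ groups, each robustly linearly independent. In Section 4 we recover any such family from moments of low degree, even when some columns coincide or nearly coincide. Section 5 derives the learning guarantees and matching lower bounds, which are summarized in Table 1, and Section 6 concludes. The main contribution is Theorem 4: $E_P^\star$ can be approached in polynomial time for *all* independent categorical columns, and the dependence on the accuracy is quasi-polynomial, with leading constant $\frac12$ in the exponent.

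Table 1: Rows necessary and sufficient for error $E_P^\star+\epsilon$, with $L=\ln(1/\epsilon)$.

| Bound $E$ on $E_P^\star$ | Dependence on $\epsilon$ | Other factors in the upper bound |
|---|---|---|
| $0<E<1/2$ | $\epsilon^{-2}$ | polynomial in $c,V$ |
| $1/2\le E<5/6$ | $\epsilon^{-4}$ | polynomial in $c,V$ |
| $1-\frac1{k!}\le E<1-\frac1{(k+1)!}$ | $\epsilon^{-2k}$ | polynomial in $c,V$ |
| none | $\epsilon^{-(1/2+o(1))L/\ln L}$ | $V^2c^{O(L)}$ |

Exact identifiability of independent columns is known: Lamy [10] obtains their distribution functions as roots of a polynomial. The symbol counts of a row follow a Poisson multinomial distribution. The algorithms of [3, 5] learn that distribution, rather than the columns, at a cost exponential in $V$. Our moment problem also arises for mixtures with grouped observations [13, 15]. There, tensor methods are polynomial when the components are well conditioned [1], while methods that need no separation are exponential in the number of components [6, 13]. Romanov, Bendory and Ordentlich [14] connect oracle alignment with sample complexity for cyclic shifts of a random signal in Gaussian noise. We know of no earlier bound on rows or time for approaching $E_P^\star$ that is polynomial in both $c$ and $V$ for arbitrary columns.

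Several of our tools have earlier sources. We borrow spectral dimension reduction and nearby random projections from [8, 13], and contour sums for polynomial roots from [4]. Partitions into independent sets are used to bound interpolation degrees in [12]. Our hard example is a discrete version of the rotated polygon of orbit recovery [7]. Section 5.4 uses a frame condition familiar from tensor decomposition [11].

# 2 Generative Model and Error Rates

## 2.1 Notation

Let $p=(p_1,\ldots,p_c)$ be distributions on a set $\mathrm S$ of $V$ symbols, with $c,V\ge2$. A row $\mathbf x$ has independent entries $x_i\sim p_i$. A permutation $\rho$ turns it into the observed row $\mathbf y$, where $y_{\rho(i)}=x_i$. When all $c!$ permutations are equally likely, $\mathbf y$ has distribution
$$q(\mathbf y)=\frac1{c!}\sum_\rho\prod_i p_i(y_{\rho(i)}).$$

Running times count arithmetic operations. We treat eigendecompositions and polynomial roots as exact. Errors of size $(cVN)^{-O(1)}$ in these steps, where $N$ is the number of rows, would not affect the bounds.

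## 2.2 Rules and Classifiers

A *rule* $\psi$ assigns a permutation $\psi_{\mathbf y}$ to each observed row. The probability that it finds $\rho$ is
$$A(\psi;p)=\frac1{c!}\sum_{\mathbf y}\prod_i p_i(y_{\psi_{\mathbf y}(i)}).$$
Following [9], define
$$E_P^\star=1-s,\qquad s=\frac1{c!}\sum_{\mathbf y}\max_\rho\prod_i p_i(y_{\rho(i)}),\qquad E_C^\star=1-\frac1c\sum_{x}\max_i p_i(x).$$
Here $E_C^\star$ is the least error of a *classifier* $\chi:\mathrm S\to\{1,\ldots,c\}$, which sees one entry at a time. Given $p$, the optimal rule is computed by solving an assignment problem.

Unlabeled data cannot reveal the names of the columns. We therefore allow one relabeling $\sigma$, common to all rows:
$$E_P(\psi)=1-\max_\sigma A(\psi;p_{\sigma(1)},\ldots,p_{\sigma(c)}),\qquad E_C(\chi)=1-\max_\sigma\frac1c\sum_x p_{\sigma(\chi(x))}(x).$$
The *excess errors* are $E_P(\psi)-E_P^\star$ and $E_C(\chi)-E_C^\star$.

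## 2.3 The Learning Problem

A learner receives $N$ independent rows, each of them permuted. It *achieves excess error $\epsilon$* on a class of models if, for each model in the class, its output has excess error at most $\epsilon$ with probability at least $0.9$. Our algorithms use only the multiset of values in each row, so the training permutations may be chosen by an adversary.

Two features of the model are needed for a result without further assumptions.

**Example 1.** Independence cannot be dropped. Let the row be uniform on $\{(1,2),(2,3),(1,3)\}$ in one model and on $\{(1,2),(2,3),(3,1)\}$ in another. Both have Bayes-optimal error zero and the same $q$, but no rule is correct for both.

**Example 2.** The benchmark cannot be replaced by the Bayes-optimal rate for a smaller set of permutations. Let $b$ be a fair bit, and apply a uniform cyclic shift to $(b,1,0)$ or to $(0,1,b)$. Both models give the uniform distribution on the six nonconstant strings, and in both the string determines the shift. The two shifts agree on strings with one 1 and disagree on the others, so again no rule is correct for both.

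# 3 Analysis of the Bayes-Optimal Permutation Error Rate

For a set $B$ of columns, let $s(B)$ be the value of $s$ for the model consisting of those columns only, with $s(\emptyset)=1$.

**Lemma 1.**

(a) If $B_1,\ldots,B_t$ are disjoint, then $s\le\prod_j s(B_j)$.

(b) $s(B)\le c^{\,c-|B|}s$.

(c) For all real $\alpha_i$, $\ \|\sum_{i\in B}\alpha_ip_i\|_1\ge(2s(B)-1)\max_{i\in B}|\alpha_i|$.

(d) If $|B|=m$ and $\|p_i-p_j\|_1\le\gamma$ for all $i,j\in B$, then $s(B)\le(1+m\gamma)^m/m!$.

*Proof.* (a) Reveal the set of positions occupied by each $B_j$ and the position of every remaining column. This cannot lower the optimal success probability, and it leaves $t$ independent unscrambling problems.

(b) Guess the positions of the columns outside $B$ at random, and apply the optimal rule for $B$ to the other entries.

(c) Let $m=|B|$ and $\Delta(\mathbf y)=\det(p_i(y_j))_{i\in B,\,j\le m}$. A signed sum of nonnegative terms has modulus at least twice its largest term minus the sum of all its terms. Hence
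$$\frac1{m!}\sum_{\mathbf y\in \mathrm S^m}|\Delta(\mathbf y)|\ge 2s(B)-1 .$$
Replacing $p_i$ by $h=\sum_j\alpha_jp_j$ multiplies the determinant by $\alpha_i$. Each of the $m!$ terms of the new determinant has $\ell_1$ norm $\|h\|_1$. Therefore $\|h\|_1\ge|\alpha_i|(2s(B)-1)$.

(d) Bound each factor in the definition of $s(B)$ by $\max_{i\in B}p_i$, which has total mass at most $1+m\gamma$. □

**Example 3.** Let $p_1,\ldots,p_{c-1}$ have disjoint supports and let $p_c$ be their average. Exactly two entries of a row fall in the same support, and their two assignments are equally likely. Thus $s=1/2$, and the threshold in (c) is sharp. The linear dependence here involves every column.

**Definition 1.** Let $0<\gamma\le1$. Vectors $v_1,\ldots,v_c$ in a normed space are **$(r,k,\gamma)$-regular** if

1. the indices split into at most $r$ blocks such that, in each block $B$, $\ \|\sum_{i\in B}\alpha_iv_i\|\ge\gamma\max_{i\in B}|\alpha_i|$ for all real $\alpha_i$;
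2. any $k+1$ indices include two, $i\ne j$, with $\|v_i-v_j\|\ge\gamma$.

The first condition implies the second with $k=r$, so we may always take $k\le r$.

**Theorem 1.** If $r\ge1+5\ln(1/s)$, $\gamma\le1/3$ and $(1+(k+1)\gamma)^{k+1}<s\,(k+1)!$, then the columns are $(r,k,\gamma)$-regular in $\ell_1$. The last inequality is not needed if $k=c$. If $s>1/2$, the columns are $(1,1,2s-1)$-regular.

*Proof.* Call $B$ bad if $s(B)\le2/3$. Repeatedly remove a minimal bad set until none remains. By Lemma 1(a), the number $t$ of removed sets satisfies $s\le(2/3)^t$. Split each removed set into a singleton and the rest. By minimality neither part is bad, and the columns never removed do not form a bad set either. This gives at most $2t+1\le1+5\ln(1/s)$ blocks, and Lemma 1(c) applies to each with constant $1/3$.

The second condition follows from Lemma 1(a) and (d), and is vacuous if $k=c$. The final claim is Lemma 1(c). □

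We also need to convert estimation error into excess error. The factor $s$ in the next bound is needed for the constant $\frac12$ in Table 1.

**Lemma 2.** If $\|\hat p_i-p_i\|_1\le\tau\le c^{-2}$ for all $i$, then the optimal rule for $\hat p$ has excess error at most $4c^2\tau s$ under $p$.

*Proof.* Write $\hat p_i=p_i+d_i$ and expand $A(\psi;\hat p)$ multilinearly. Consider a nonzero term that uses $d_i$ exactly for $i\in T$. Its modulus is at most $\tau^{|T|}$ times the success probability of $\psi$ in the model where those columns are replaced by $|d_i|/\|d_i\|_1$. By Lemma 1(a) and (b), that probability is at most $s(T^{\mathsf c})\le c^{|T|}s$. So every rule satisfies
$$|A(\psi;\hat p)-A(\psi;p)|\le s\big((1+c\tau)^c-1\big)\le2c^2\tau s .$$
Apply this to the optimal rules for $p$ and for $\hat p$. □

# 4 Recovering the Columns from Moments

## 4.1 Moments of Permuted Data

Fix a feature map $\varphi:\mathrm S\to[-1,1]^W$, and let $v_i$ be its mean under $p_i$. For a complex polynomial $g$ in $W$ variables, put
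$$M(g)=\sum_{i=1}^c g(v_i).$$
Let $\|g\|$ be the sum of the moduli of the coefficients of $g$, so that $\|gh\|\le\|g\|\|h\|$. A linear functional $\hat M$ with real values on monomials is *$\eta$-accurate to degree $D$* if $|\hat M(g)-M(g)|\le\eta\|g\|$ whenever $\deg g\le D$.

**Lemma 3.** From $N$ rows one can compute, in time $N(cW)^{O(D)}$, a functional that with probability at least $0.99$ is $\eta$-accurate to degree $D$, where $\eta=100D(4cW)^D/\sqrt N$.

*Proof.* By independence, whatever the permutation,
$$F(\theta):=\mathbb E\prod_j\big(1+\langle\theta,\varphi(y_j)\rangle\big)=\prod_i\big(1+\langle\theta,v_i\rangle\big).$$
For a multi-index $\alpha$ of degree $t\ge1$, the coefficient of $\theta^\alpha$ in $\ln F$ is $(-1)^{t-1}t^{-1}\binom t\alpha M(v^\alpha)$. Define $\hat M$ by the same formula from the empirical average $\hat F$, with $\hat M(1)=c$.

Work with power series modulo terms of degree above $D$, under the submultiplicative norm $\|G\|_*=\sum_\alpha|G_\alpha|(4cW)^{-|\alpha|}$. The coefficients contributed by one row are bounded in modulus by those of $(1+\sum_w\theta_w)^c$, and $(1+\frac1{4c})^c-1<\frac12$. Consequently $F$ and $\hat F$ are within $\frac12$ of $1$, and $\mathbb E\|\hat F-F\|_*\le1/(2\sqrt N)$. The logarithm is 2-Lipschitz on that ball, by its power series. Hence
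$$|\hat M(v^\alpha)-M(v^\alpha)|\le2D(4cW)^D\|\hat F-F\|_* ,\tag{1}$$
and Markov's inequality finishes the proof. □

## 4.2 Interpolation on Regular Families

Interpolation on $c$ points can require degree $c-1$. On a regular family the degree depends only on $r$. For the functions we need, the coefficients also stay bounded when points collide.

**Lemma 4.** Let $v_1,\ldots,v_c\in[-1,1]^W$ be $(r,k,\lambda)$-regular in the maximum norm. Let $f$ be a real linear form with $\|f\|\le1$, and put $a_i=f(v_i)$. Suppose $z\in\mathbb C$ satisfies $|z-a_i|\ge\nu$ for all $i$, where $0<\nu\le1$. Then some polynomial $g$ of degree less than $2r$ satisfies
$$g(v_i)=\frac1{z-a_i}\quad\text{for all }i,\qquad \|g\|\le\Big(\frac{4c}{\lambda\nu}\Big)^r .$$

*Proof.* We may assume there are exactly $r$ nonempty blocks. Within a block $B$, each $v_i$ is at distance at least $\lambda$ from the span of the others. By duality there are linear forms $u_i$ with $\|u_i\|\le1/\lambda$ and $u_i(v_j)=\mathbf 1[i=j]$ for $i,j\in B$. Replace one of them by $1$ minus the sum of the others. The values on $B$ are unchanged, and now
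$$\sum_{i\in B}u_i\equiv1,\qquad \sum_{i\in B}\|u_i\|\le2c/\lambda .$$

For each choice $b=(b_1,\ldots,b_r)$ of one index per block, set
$$\ell_b=\sum_{t=1}^r\frac{\prod_{l<t}(f-a_{b_l})}{\prod_{l\le t}(z-a_{b_l})}.$$
Then $\|\ell_b\|\le(2/\nu)^r$, and telescoping gives
$$1-(z-f)\ell_b=\prod_{t=1}^r\frac{f-a_{b_t}}{z-a_{b_t}}.$$
Thus $\ell_b(v_i)=1/(z-a_i)$ whenever $i$ occurs in $b$.

Take $g=\sum_b u_{b_1}\cdots u_{b_r}\,\ell_b$. At $v_i$ the weights $u_{b_1}\cdots u_{b_r}$ sum to one and vanish unless $i$ occurs in $b$. So $g$ has the required values, and the bounds on its degree and norm follow from the construction. □

## 4.3 Recovery of the Feature Means

**Theorem 2.** There are $K_0=(cW/\lambda)^{O(r)}$ and a randomized algorithm with the following property. Let $v_1,\ldots,v_c\in[-1,1]^W$ be $(r,k,\lambda)$-regular in the maximum norm. The algorithm is given $c,r,\lambda$, a number $0<\eta\le1/K_0$, and a functional that is $\eta$-accurate to degree $5r$. In time $K_0\,\mathrm{polylog}(1/\eta)$ it returns points that, with probability at least $0.99$, satisfy after relabeling
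$$\max_i\|\hat v_i-v_i\|_\infty\le(K_0\eta)^{1/k}.$$
The algorithm does not need to know $k$.

*Proof.* Assume $k\le r$. We write $K$ for quantities of the form $(cW/\lambda)^{O(r)}$, which may grow from line to line. We choose $K_0$ last, so each $K\eta$ below may be assumed small.

*Step 1: reduction to one dimension.* Draw the coefficients of a linear form $f_0$ independently and uniformly from $[-\frac1{2W},\frac1{2W}]$, and let $\kappa=1/(100c^2W)$. For fixed $d\neq0$, the probability that $|f_0(d)|<\kappa\|d\|_\infty$ is at most $2\kappa W$. So with probability at least $0.99$,
$$|f_0(v_i-v_j)|\ge\kappa\|v_i-v_j\|_\infty\quad\text{for all }i,j .$$

Put $f_w(v)=f_0(v)+\frac\kappa2v(w)$ for $w=1,\ldots,W$. All these forms have norm at most one and order the points in the same way. Under each of them, any $k+1$ values span an interval of length at least $\kappa\lambda/2$.

Since $v_i(w)=\frac2\kappa(f_w(v_i)-f_0(v_i))$, it suffices to estimate the sorted values of each form within $(K\eta)^{1/k}$. Fix one form $f$, and set $a_i=f(v_i)$ and $\nu=\kappa\lambda/(20c^2)$.

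*Step 2: sums of reciprocals.* Suppose $|z|\le3$ and $|z-a_i|\ge\nu$ for all $i$. We estimate
$$G_m(z)=\sum_i\frac{a_i^m}{z-a_i},\qquad 0\le m\le r,$$
within $K\eta$. For $g$ of degree less than $2r$, let $R_g=1-(z-f)g$. Let $n=(W+1)^{2r}$, and write $\|\cdot\|_2$ for the Euclidean norm of the coefficients. Minimize the real quadratic function
$$J(g)=\hat M(R_g\overline{R_g})+\eta n\big(\|R_g\|_2^2+\|g\|_2^2\big).$$
Since $\|h\|^2\le n\|h\|_2^2$ when $\deg h\le2r$,
$$J(g)\ge\sum_i|R_g(v_i)|^2+\eta\|g\|^2 .$$
So $J$ has a unique minimizer, which is found by solving a linear system.

The polynomial of Lemma 4 has $R_g(v_i)=0$ for all $i$, and hence $J(g)\le K\eta$. The minimizer therefore satisfies $\sum_i|R_g(v_i)|^2\le K\eta$ and $\|g\|\le K$. Now use the identity
$$g(v_i)\big(1+R_g(v_i)\big)=\frac{1-R_g(v_i)^2}{z-a_i}.$$
It shows that $\hat M\big(f^mg(1+R_g)\big)$, whose argument has degree at most $5r$, is within $K\eta$ of $G_m(z)$.

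*Step 3: isolating small groups.* For each $t\in\nu\mathbb Z\cap[-2,2]$, Step 2 estimates
$$-\nu\,\mathrm{Im}\,G_0(t+\mathrm i\nu)=\sum_i\frac{\nu^2}{(t-a_i)^2+\nu^2}$$
within $1/5$. Mark $t$ if the estimate is at least $1/2$. A grid point nearest to some $a_i$ has true value at least $4/5$ and is marked. A grid point farther than $2c\nu$ from every $a_i$ has true value at most $1/4$ and is not marked.

Form the union of the closed intervals of radius $2\nu$ about the marked points. Its total length is at most $c(4c+4)\nu<\kappa\lambda/2$, so each component contains at most $k$ of the $a_i$. Every $a_i$ lies in a component and is at distance at least $\nu$ from the endpoints of all components.

*Step 4: solving each group.* Let $I=[t_0-\varrho,t_0+\varrho]$ be a component, and note that $\varrho\le1$. For even $Q$, partial fractions give
$$\frac1{1+((a-t_0)/\varrho)^Q}=\frac\varrho Q\sum_{\omega^Q=-1}\frac{\omega}{t_0+\varrho\omega-a}.$$
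At each $a_i$, the left side is within $(1+\nu)^{-Q}$ of the indicator of $I$. Choose $Q=O(\nu^{-1}\ln(1/\eta))$ to make this error at most $\eta$. Step 2 applies at every pole $t_0+\varrho\omega$. We therefore obtain all the power sums $\sum_{a_i\in I}a_i^m$, $0\le m\le r$, within $K\eta$.

Rounding the case $m=0$ gives the number $j\le k$ of values in $I$. Suppose $j\ge1$. Newton's identities amplify errors by at most $c^{O(j)}$. They yield a monic polynomial $\hat T$ whose coefficients are within $\xi=K\eta$ of those of $T(t)=\prod_{a_i\in I}(t-a_i)$.

Draw discs of radius $2\xi^{1/j}\le1$ about the roots of $T$. On the boundary of their union,
$$|\hat T-T|\le(2^j-1)\xi<2^j\xi\le|T| .$$
By Rouché's theorem, $T$ and $\hat T$ have equally many roots in each connected part of the union. Their roots can thus be matched within $4j\xi^{1/j}\le(K\eta)^{1/k}$.

Collect the real parts of the computed roots over all components and sort them. Sorting does not increase the largest matching error, so this is the estimate required in Step 1. □

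If the regularity assumption fails, the rounded counts may exceed $r$ or fail to sum to $c$. The algorithm then stops with an arbitrary output, so its time bound always holds.

## 4.4 Categorical Data

Indicator features would cost $V^{O(r)}$. We avoid this by learning at most $c$ features from the data.

**Theorem 3.** Let the columns be $(r,k,\gamma)$-regular in $\ell_1$, and let $0<\tau\le1$. Suppose that
$$N\ge V^2(c/\gamma)^{Cr}\,\tau^{-2\max(k,2)},$$
where $C$ is a suitable absolute constant. An algorithm given $r,\gamma$ and $N$ rows returns distributions that, with probability at least $0.9$, satisfy $\max_i\|\hat p_i-p_i\|_1\le\tau$ after relabeling. Its running time is $NV^{O(1)}(c/\gamma)^{O(r)}$. If $r=1$, the last factor in the bound on $N$ can be replaced by $\tau^{-2}$.

*Proof.* Let $P$ be the $V\times c$ matrix with columns $p_i$, and let $\mathbf n$ be the vector of symbol counts in a row. Then
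$$PP^T=\mathrm{diag}(\mathbb E\mathbf n)-\mathrm{Cov}(\mathbf n),\qquad\|\mathbf n\|_2\le c .$$
With probability at least $0.99$, half of the rows give a symmetric estimate of $PP^T$ with operator-norm error at most $\zeta=O(c^2/\sqrt N)$.

Let $U$ be the span of its top $W=\min(c,V)$ eigenvectors, and let $\Pi$ project onto $U^\perp$. By Weyl's inequality the remaining eigenvalues have modulus at most $\zeta$. Hence $\|\Pi PP^T\|_{\rm op}\le2\zeta$, and so $\|\Pi P\|_{\rm op}\le\sqrt{2\zeta}$. If $r=1$, then $P$ has full column rank and least singular value at least $\gamma/\sqrt{cV}$, which gives $\|\Pi P\|_{\rm op}\le2\zeta\sqrt{cV}/\gamma$. In either case the assumed number of rows ensures
$$\beta:=\max_i\|\Pi p_i\|_1\le\frac{\min(\gamma,\tau)}{12c^2}.$$

Awerbuch and Kleinberg [2] show that, given a linear optimization oracle for a compact set spanning $\mathbb R^W$, one can find in polynomial time $W$ points of the set such that every point of it is a linear combination of them with coefficients in $[-2,2]$. Apply this to the projection of $[-1,1]^V$ onto $U$, for which the oracle just takes signs. We obtain features $\varphi_1,\ldots,\varphi_W\in[-1,1]^V$.

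Write $\Phi h=(\langle\varphi_w,h\rangle)_w$. For $h\in U$ we have $\|h\|_1=\langle\mathrm{sign}\,h,h\rangle\le2c\|\Phi h\|_\infty$. For arbitrary $h$ it follows that
$$\|h\|_1\le2c\|\Phi h\|_\infty+3c\|\Pi h\|_1 .\tag{2}$$
When $h=\sum_i\alpha_ip_i$, the last term is at most $\frac\gamma4\max_i|\alpha_i|$. So the feature means $v_i=\Phi p_i$ are $(r,k,\gamma/(4c))$-regular.

Apply Lemma 3 and Theorem 2 to the other half of the rows. With probability at least $0.98$ they give $\|\hat v_i-v_i\|_\infty\le\tau/(8c)$ for all $i$. Let $\tilde p_i$ be the unique vector of $U$ with $\Phi\tilde p_i=\hat v_i$. By (2), $\|\tilde p_i-p_i\|_1\le\tau/4+3c\beta\le\tau/2$. Take $\hat p_i$ to be a probability vector nearest to $\tilde p_i$ in $\ell_1$. □

## 4.5 General Sample Spaces

Sections 3 and 4.1–4.3 hold on any measurable space, with sums replaced by integrals. This gives a quantitative answer, for independent columns, to the identifiability question raised in [9]. For $0<E<1$, let $k(E)$ be the largest integer $k$ with $k!\le1/(1-E)$.

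**Corollary 1.** Let $p$ and $p'$ be models with independent columns on any measurable space, both with $E_P^\star\le E$. Then, after relabeling,
$$\max_i\|p_i-p_i'\|_1\le c^{C(E)}\,\|q-q'\|_1^{1/k(E)},$$
where $C(E)$ depends only on $E$.

*Proof.* By Theorem 1, both models are $(r,k(E),\gamma)$-regular with $r,\gamma$ depending only on $E$. For each column of either model, duality gives a function bounded by one that has mean at least $\gamma$ on that column and mean zero on the rest of its block. Use these functions as features, together with the signs of all differences of two of the $2c$ densities. Then $W\le4c^2$, both families of feature means are $(r,k(E),\gamma)$-regular, and distances between columns are preserved exactly.

In the notation of Lemma 3, $\|F-F'\|_*\le\frac12\|q-q'\|_1$. By (1), the exact moment functional of $p'$ is $\eta$-accurate to degree $5r$ for both models whenever $\eta>5r(4cW)^{5r}\|q-q'\|_1$. If $K_0\eta\le1$, then for some choice of its random form the algorithm of Theorem 2 succeeds for both models with the same output. The columns therefore match within $2(K_0\eta)^{1/k(E)}$. This bound is trivial if $K_0\eta>1$. Let $\eta$ decrease to its lower limit. □

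# 5 Learning from Permuted Data

## 5.1 Two Models That Are Hard to Distinguish

**Lemma 5.** Let $k\ge2$, $c\ge k$, $V\ge c+3k$ and $0<\delta\le1/2$. There are two models, both with $s\ge1/k!$, such that $\mathrm{KL}(q^0\|q^1)\le4\delta^{2k}$ and the two excess errors of any rule sum to at least $4\delta k^{-2}(4k)^{-k}$. If $c=k$, the two excess errors of any classifier sum to at least $\delta/k^4$.

*Proof.* On $\mathbb Z_{4k}$ define
$$p_j^\theta(x)=\frac1{4k}\Big(1+\delta\cos\frac{\pi(x-4j-2\theta)}{2k}\Big),\qquad j=0,\ldots,k-1 .$$
The two models are $\theta=0$ and $\theta=1$. Each of the other $c-k$ columns always takes its own private symbol. Guessing the order of the first $k$ columns gives $s\ge1/k!$.

The private symbols do not affect the divergence, so we compute it for $c=k$. The function $(4k)^kq^\theta(\mathbf y)$ is a trigonometric polynomial of degree at most $k$ in the angle $\pi\theta/k$. It has period $2\pi/k$, because that shift only relabels the columns. So only the frequencies $0,\pm k$ occur, and the last two have coefficients of modulus at most $(\delta/2)^k$. Also $(4k)^kq^1\ge2^{-k}$. Hence
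$$\mathrm{KL}(q^0\|q^1)\le\sum_{\mathbf y}\frac{(q^0-q^1)^2}{q^1}\le16(\delta/2)^{2k}2^k\le4\delta^{2k}.$$

Consider a row $\mathbf y^+$ containing all the symbols $4j+1$ and a row $\mathbf y^-$ containing all the symbols $4j-1$, each together with the private symbols. In either model, the optimal assignment sends each odd symbol to the column whose center $4j+2\theta$ is adjacent to it. All other centers are at distance at least three, and
$$\cos\frac{\pi}{2k}-\cos\frac{3\pi}{2k}=2\sin\frac\pi k\,\sin\frac\pi{2k}\ge\frac4{k^2}.$$
So any other assignment loses at least $4\delta k^{-2}(4k)^{-k}$ in likelihood.

Fix a rule and its best relabeling for each model. Consider the label it gives to the symbol $1$ in $\mathbf y^+$. To be optimal on both rows, it must give that label in $\mathbf y^-$ to the symbol $-1$ if $\theta=0$, and to the symbol $3$ if $\theta=1$. It cannot do both. Pair the $c!$ orderings of $\mathbf y^+$ with those of $\mathbf y^-$, sum the losses, and divide by $c!$. This proves the bound for rules.

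Likewise, an optimal classifier has $\chi(1)\ne\chi(3)$ if $\theta=0$ and $\chi(1)=\chi(3)$ if $\theta=1$. A wrong decision at an odd symbol costs at least $\frac1k\cdot\frac1{4k}\cdot\frac{4\delta}{k^2}$. □

We use this lemma through the standard two-point argument. Suppose the two excess errors always sum to more than $2\epsilon$, and $\mathrm{KL}(q^0\|q^1)\le4\delta^{2k}$. Then a learner achieving excess error $\epsilon$ on both models needs
$$N>\delta^{-2k}/8 .\tag{3}$$
Otherwise Pinsker's inequality puts the two sample distributions within total variation $1/2$. The two success events are disjoint, so their probabilities would sum to at most $1.5$.

## 5.2 Learning with Arbitrary Columns

**Theorem 4.** Let $0<\epsilon\le1/10$ and $L=\ln(1/\epsilon)$. There is a learner that achieves excess permutation error $\epsilon$ on all models with $c$ independent columns and $V$ symbols, using
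$$N=V^2c^{O(L)}\exp\Big(\big(\tfrac12+o(1)\big)\frac{L^2}{\ln L}\Big)$$
rows and time $NV^{O(1)}c^{O(L)}$. Conversely, if $c\ge L$ and $V\ge4c$, every learner with this guarantee needs
$$N\ge\exp\Big(\big(\tfrac12-o(1)\big)\frac{L^2}{\ln L}\Big).$$
The $o(1)$ terms depend only on $\epsilon$ and vanish as $\epsilon\to0$.

*Proof.* Run the algorithm of Theorem 3 with $r=\lceil1+5L\rceil$ and $\gamma=c^{-2}$, and return the optimal rule for its output. If $s<\epsilon$, every rule has excess error below $\epsilon$. So assume $s\ge\epsilon$.

Let $k\le c$ be the largest integer with $k!\,s\le e$. Then $k=O(L)$. If $k<c$, we have
$$(1+(k+1)\gamma)^{k+1}\le e<s\,(k+1)! .$$
Thus Theorem 1 shows that the columns are $(r,k,\gamma)$-regular. By Lemma 2 it suffices to reach accuracy $\tau=\epsilon/(4c^2s)$. Since $s/\epsilon\le e^{L+1}/k!$ and $\epsilon^{-4}=c^{O(L)}$, Theorem 3 reaches it with
$$V^2c^{O(L)}\exp\big(2k(L+1-\ln k!)\big)$$
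rows.

We bound the exponent uniformly in $k$. If $k\le L/\ln^2L$, it is $o(L^2/\ln L)$. Otherwise $\ln k!\ge(1-o(1))k\ln L$, and maximizing the resulting quadratic in $k$ gives $(\frac12+o(1))L^2/\ln L$. Neither $s$ nor $k$ is used by the algorithm.

For the lower bound, apply Lemma 5 with $k=\lfloor L/(2\ln L)\rfloor$ and $\delta=\epsilon k^2(4k)^k$. Then $\ln(1/\delta)\ge(\frac12-o(1))L$, so the hypotheses hold for small $\epsilon$. The excess errors sum to at least $4\epsilon$, and (3) gives the claim. □

For fixed $\epsilon$, both rows and time are polynomial in $c$ and $V$. No learner is polynomial in $c$, $V$ and $1/\epsilon$ together. The logarithms of the two bounds are asymptotically equal whenever $c\ge L$, $\ln c=o(L/\ln L)$ and $4c\le V\le c^{O(1)}$.

The upper bound also applies to continuous data. Suppose each column is within total variation $\epsilon/c$ of a histogram on a known partition with $V$ cells. Binning loses nothing for histograms, so it changes $E_P^\star$ by at most $2\epsilon$. The learner applied to the binned rows then achieves excess error $3\epsilon$.

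## 5.3 Learning with a Bounded Error Rate

**Theorem 5.** Fix $0<E<1$ and let $k=k(E)$. On the models with $E_P^\star\le E$, excess permutation error $\epsilon$ is achieved with $V^2c^{O_E(1)}\epsilon^{-2k}$ rows, in time $V^{O(1)}c^{O_E(1)}\epsilon^{-2k}$. If $c\ge\max(k,2)$ and $V\ge c+3k$, then $\Omega_E(\epsilon^{-2k})$ rows are necessary as $\epsilon\to0$.

*Proof.* We have $s\ge1-E>1/(k+1)!$. By Theorem 1 the columns are $(r,k,\gamma)$-regular with $r,\gamma$ depending only on $E$, and $r=1$ if $k=1$. Apply Theorem 3 with $\tau=\epsilon/(4c^2)$, and then Lemma 2.

For $k\ge2$, the models of Lemma 5 have $E_P^\star\le1-1/k!\le E$. Take $\delta=\epsilon k^2(4k)^k$ in (3).

For $k=1$, let $\beta=\min(\frac12,\sqrt E)$. Give every column a private symbol. Columns 1 and 2 take theirs with probability $1-\beta$, and the other columns always take theirs. On two further symbols $a,b$, set
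$$p_1(a)=\tfrac\beta2(1\pm\delta),\qquad p_1(b)=\tfrac\beta2(1\mp\delta),\qquad p_2(a)=p_2(b)=\tfrac\beta2 ,$$
with $\delta\le1/2$. Both models have $E_P^\star\le\beta^2\le E$, and their divergence is at most $4\delta^2$.

If a rule's best relabelings for the two models differ, its losses on rows of private symbols sum to at least $(1-\beta)^2$. If they agree, its losses on rows containing both $a$ and $b$ sum to at least $\beta^2\delta/2$. Take $\delta=5\epsilon/\beta^2$ in (3). □

## 5.4 Learning to Classify Single Entries

With many columns, whole rows may be nearly impossible to restore even though most entries can be labeled correctly. The classification rate $E_C^\star$ is then the more informative benchmark. It too can always be approached.

**Theorem 6.** Excess classification error $\epsilon$ is achieved on all models with independent columns using $(cV)^{\mathrm{poly}(1/\epsilon)}$ rows and time. For suitable $c,V=O(\epsilon^{-1/4})$, every such learner needs $\exp(\Omega(\epsilon^{-1/4}))$ rows.

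*Proof.* For the lower bound, use Lemma 5 and (3) with $\delta=1/2$, $V=4k$, and $c=k$ the largest integer below $(4\epsilon)^{-1/4}$.

For the upper bound it suffices to achieve $3\epsilon$. Estimate the mean count of every symbol within $1/(2V)$, and add $1/(2V)$. With polynomially many rows and probability at least $0.99$, the resulting vector $m$ satisfies $m\ge\sum_ip_i$, $m\ge1/(2V)$ and $\sum_xm(x)\le2c$.

In this proof let $v_i=p_i/\sqrt m$, and let all distances be Euclidean. Jensen's inequality gives
$$\sum_i\langle v_i,u\rangle^2\le\sum_i\sum_x p_i(x)\frac{u(x)^2}{m(x)}\le\|u\|_2^2 .\tag{4}$$
In particular $\|v_i\|_2\le1$. Apply Lemma 3 to fresh rows with indicator features, and rescale the coordinates. This estimates $\sum_ig(v_i)$ to any required accuracy $\mathrm{poly}(\epsilon)$, simultaneously for all $g$ of degree $\mathrm{poly}(1/\epsilon)$ and norm $V^{\mathrm{poly}(1/\epsilon)}$, within the stated resources.

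We will estimate every $v_i$ within $\epsilon$. Call $v_i$ *long* if $\|v_i\|_2\ge\epsilon$, and set
$$b=\lfloor16/\epsilon^2\rfloor+1,\qquad\delta=\frac{\epsilon}{56b},\qquad\theta=\frac{\epsilon^2\delta^2}{12}.$$

*Step 1: candidates.* For each symbol $x$, the matrix
$$\Gamma_x=\sum_j\frac{p_j(x)}{m(x)}\,v_jv_j^T$$
is positive semidefinite, has trace at most one, and has cubic moments as its entries. Estimate it within $\theta$ in operator norm. Let $U_x$ be spanned by the estimated eigenvectors with eigenvalue above $2\theta$. Then $\dim U_x\le1/\theta$, and the quadratic form of $\Gamma_x$ is at most $3\theta$ on unit vectors in $U_x^\perp$.

Since $\|v_i\|_2^2$ is the mean of $p_i/m$ under $p_i$, a long $v_i$ has $p_i(x)/m(x)\ge\epsilon^2$ for some $x$. For that $x$ we get $\epsilon^2\,\mathrm{dist}(v_i,U_x)^2\le3\theta$, so $v_i$ is within $\delta/2$ of $U_x$.

Take a $\delta/2$-net of the unit ball of each $U_x$, and discard the points of norm below $\epsilon/2$. This leaves $V\exp(\mathrm{poly}(1/\epsilon))$ candidates, and each long vector is within $\delta$ of one of them.

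*Step 2: counting.* Let $\mathcal C$ be a set of at most $b$ candidates whose $(t+\delta)$-neighborhood lies within $\epsilon/4$ of some $u\in\mathcal C$. We claim that we can compute an integer $n(\mathcal C,t)$ with
$$\#\{i:\mathrm{dist}(v_i,\mathcal C)\le t\}\le n(\mathcal C,t)\le\#\{i:\mathrm{dist}(v_i,\mathcal C)<t+\delta\}.\tag{5}$$

Let $h(v)$ be one at distance at most $t$ from $\mathcal C$, zero at distance at least $t+\delta$, and linear in the squared distance in between. On its support $\langle v,u\rangle\ge\epsilon^2/8$. Thus
$$h=\langle v,u\rangle^2H,\qquad H=\frac{h}{\max(\langle v,u\rangle,\epsilon^2/8)^2}.$$
The function $H$ is $\mathrm{poly}(1/\epsilon)$-Lipschitz in at most $b+1$ bounded variables, namely $\langle v,u\rangle$ and the squared distances to the members of $\mathcal C$. A Bernstein polynomial $\tilde H$ of degree $\mathrm{poly}(1/\epsilon)$ in these variables approximates it within $1/8$ on the unit ball.

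By (4), $\sum_i\langle v_i,u\rangle^2\tilde H(v_i)$ is within $1/8$ of $\sum_ih(v_i)$. Estimating the former sum within $1/8$ and rounding proves (5).

*Step 3: selection.* Keep the candidates $u$ with $n(\{u\},\delta)\ge1$, and choose a maximal $5\delta$-separated subset of them. The chosen points are within $2\delta$ of distinct $v_i$, and every long vector is within $6\delta$ of a chosen point.

Join two chosen points if their distance is at most $14\delta$. A connected set of $b$ points containing $u$ would give $b$ of the $v_i$ within $14\delta b=\epsilon/4$ of $u$. Each would have $\langle v_i,u\rangle\ge\frac\epsilon4\|u\|_2$, contradicting (4). So every component $\mathcal C$ has fewer than $b$ points, and its $7\delta$-neighborhood lies within $\epsilon/4$ of each of its members.

For each component, output $n(\mathcal C,6\delta)$ copies of one member. The open $7\delta$-neighborhoods of different components are disjoint. By (5), the outputs can therefore be matched, within $\epsilon/4$, to distinct columns that include all the long ones. Padding with zero vectors gives $c$ estimates with $\|\hat v_i-v_i\|_2\le\epsilon$ after relabeling.

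*Step 4: classification.* Put $\hat p_i=\sqrt m\,\hat v_i$, and return $\chi(x)=\arg\max_i\hat p_i(x)$. For any partition $D_1,\ldots,D_c$ of $\mathrm S$, the Cauchy–Schwarz inequality gives
$$\frac1c\Big|\sum_i(\hat p_i-p_i)(D_i)\Big|\le\frac\epsilon c\sum_i\sqrt{m(D_i)}\le\sqrt2\,\epsilon .$$
Applying this to $\chi$ and to the Bayes classifier bounds the excess error by $2\sqrt2\,\epsilon<3\epsilon$. □

# 6 Conclusions

For independent columns, both Bayes-optimal error rates of [9] can be approached without labels, in polynomial time for every fixed accuracy and with no condition on the column distributions. The permutation error rate also fixes the speed of learning. Under a bound $E$ on that rate, the optimal excess error decays as $N^{-1/(2k(E))}$, and the exponent changes exactly when $E$ reaches $1/2$, $5/6$, $23/24$, and so on.

Some questions remain. We do not know whether the factor $c^{O(L)}$ in Theorem 4 can be replaced by a fixed polynomial in $c$, or which power of $1/\epsilon$ is correct in Theorem 6. Our algorithms are based on moments, and the results make no claim about EM. Examples 1 and 2 show that any extension to dependent columns or restricted sets of permutations will need further assumptions.
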